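# Limits of Parameterizing ATSP by Asymmetry: Inapproximability and Tight Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behrendt et al. approximate metric ATSP within a factor of 3 in time exponential only in $k$, the number of one-way edges in a minimum spanning arborescence. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm achieves ratio $27/26$ even for $k\le 1$. The same bound holds for instances in which opposite distances differ by a factor of at most 3. To our knowledge, the best previous bound, even for unrestricted metric ATSP, was $75/74$, under the weaker assumption $\mathrm P\ne\mathrm{NP}$. We also settle the conjecture of Behrendt et al. that their generalized tree doubling algorithm has ratio 2. With an arborescence that is cheapest over all roots, the conjecture holds for $k\le2$ and fails for every $k\geq3$. For unbounded parameter, the ratio 3 and its relaxed form $2+\beta$ are tight for every method that visits the components of the arborescence one after another.

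## 1 Introduction

Asymmetric distances make the metric traveling salesman problem much harder to approximate with current methods. Behrendt, Casel, Friedrich, Lagodzinski, Löser and Wilhelm [1] proposed to measure the asymmetry of an instance by a parameter and to pay for it in runtime. They obtained small constant ratios for the asymmetric problem, ATSP, by generalizing two classical algorithms for the symmetric problem, TSP. We study how far these ratios can be lowered, both by arbitrary algorithms and by refinements of their method.

### 1.1 Motivation

The main algorithm of [1] starts from a minimum spanning arborescence and deletes its $k$ *one-way edges*, those that are cheaper than their reverse. It orders the remaining components optimally and traverses each by tree doubling. The proven ratio is 3, and its authors conjecture that the true ratio is 2.

This leaves two questions. The first concerns the parameter. Symmetric instances have $k=0$, so lower bounds for TSP carry over. However, a small $k$ constrains only the edges of one tree. How much hardness can the other edges create? The second concerns the algorithm. Is the ratio 3 caused by the analysis, by the use of tree doubling, or by the decision to finish each component before entering the next?

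### 1.2 Related Work

Besides the 3-approximation, Behrendt et al. [1] give a 2.5-approximation parameterized by a vertex cover of the asymmetric edges, and they turn both approaches into additive lossy kernelizations. Building on the asymmetry factor of Martínez Mori and Samaranayake [8], they also allow asymmetries up to a factor $\beta$ to be ignored. The ratios then become $2+\beta$ and $\frac74+\frac34\beta$. They give tight examples for the ratio 2.5 and for the kernel derived from tree doubling, but none for their main algorithm.

For unrestricted metric ATSP, Svensson, Tarnawski and Végh [11] obtained the first constant ratio. Recent work lowered it below 14.7 (Vygen [13]) and then below 12.27 (Hajiaghayi and Yun [4]). On the negative side, Papadimitriou and Vempala [10] proved NP-hardness of ratios below $117/116$, and Karpinski, Lampis and Schmied [6] raised this to $75/74$. For TSP, the bound $123/122$ of [6] was improved to $117/116$ by Chlebík and Chlebíková [2] and to $111/110$ by Nagda, Raghavan and Thakurta [9].

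Our reduction is closest to that of [6]. We also start from Håstad's theorem [5], force edges by subdividing them (see also Lampis [7]), and store a bit in the direction in which a forced edge is traversed. The reduction in [6] uses amplifiers to make inconsistent values of a variable unprofitable. We use no amplifiers. We wire the occurrences at random and show that there are too few cheap inconsistencies to satisfy many equations. Related counting arguments appear in Gallager's analysis of sparse codes [3] and in Trevisan's randomized degree reduction [12].

### 1.3 Our Results

In Section 3 we prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, ratio $27/26$ cannot be achieved in polynomial time on instances with $k\le1$, nor on instances with asymmetry factor at most 3. Under this assumption, no dependence of the runtime on $k$ yields that ratio, and there is no $\frac1{26}$-additive kernelization of any size. The gap $1/26$ is almost three times the gap $1/74$ known for unrestricted metric ATSP. Our reduction is randomized, and we do not obtain the bound from $\mathrm P\neq\mathrm{NP}$ alone.

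In Section 4 we settle the conjecture, for arborescences that are cheapest over all roots. Generalized tree doubling has ratio at most 2 for $k\le2$ and at least $3-2/k$ for each $k\ge3$. Further, for every $\beta\geq1$ and growing parameter, even the best tour that visits each component consecutively can cost $2+\beta-o(1)$ times the optimum. The longer proofs are collected in Appendix A.

## 2 Preliminaries

An instance $G$ is a complete directed graph with a cost function $c$ that satisfies the triangle inequality. We write $c^*(G)$ for the cost of an optimal tour. All our instances are *metric closures*, that is, shortest path metrics of strongly connected digraphs $D$. In this case $c^*(G)$ is the minimum cost of a *spanning walk*, a closed walk in $D$ that visits every vertex.

We use the parameters of [1]. For $\beta\ge1$, an edge $(u,v)$ is *$\beta$-one-way* if $c(v,u)>\beta\,c(u,v)$, and *one-way* if this holds for $\beta=1$. An instance without $\beta$-one-way edges is *$\beta$-symmetric*. Unless a root is specified, a *minimum spanning arborescence* (MSA) is cheapest over all roots. The parameter $k_\beta$ counts the $\beta$-one-way edges of a given MSA, and $k=k_1$. The parameter $z_\beta$ is the size of a minimum vertex cover of all $\beta$-one-way edges.

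An *$\alpha$-additive kernelization* computes in polynomial time an instance whose number of vertices is bounded by a function of the parameter. It lifts any $\gamma$-approximate tour of that instance, again in polynomial time, to a $(\gamma+\alpha)$-approximate tour of the input.

Fix $\delta=\varepsilon=10^{-5}$. A *chain of length $\ell$* between two vertices is a path with $\ell/\delta$ edges whose inner vertices have no other neighbors. Each edge can be passed in either direction at cost $\delta$.

Consider a spanning walk. By balance at the inner vertices, all edges of a chain have the same net number $f$ of forward passes. We call the chain *odd* or *even* according to $f$. At most one of its edges is unused, since two unused edges would cut off the vertices between them. This gives the following.

**Lemma 2.1.** *A spanning walk pays at least $\ell|f|$ on a chain of length $\ell$. It pays at least $\ell$ if the chain is odd, and at least $2\ell-2\delta$ if it is even.*

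We reduce from the following problem.

**Theorem 2.2** (Håstad [5]). *Consider systems of equations $x_1+x_2+x_3=b$ modulo 2, each on three distinct variables. For every fixed $\varepsilon\in(0,\frac14)$, it is NP-hard to distinguish* yes-instances, *in which some assignment satisfies a fraction of at least $1-\varepsilon$ of the equations, from* no-instances, *in which every assignment satisfies a fraction of at most $\frac12+\varepsilon$.*

The standard polarization argument extends the second case to three separate fractional assignments.

**Lemma 2.3.** *Let $g_1,g_2,g_3$ map the variables of a no-instance to $[-1,1]$. The average of $(-1)^b g_1(x_1)g_2(x_2)g_3(x_3)$, taken over all equations and all six orderings $(x_1,x_2,x_3)$ of their variables, has absolute value at most $9\varepsilon$.*

## 3 Inapproximability for Bounded Parameters

We represent each variable by a ring of switches with two cheapest traversals, one for each value. Equations are checked at junctions, each attached to a hub by a chain. A tour passes this chain once if it uses an odd number of the three arcs at the junction, and twice otherwise. A second hub offers a two-way entrance into every switch. This entrance is cheap enough for the arborescence, but a tour that uses it has to pay extra.

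### 3.1 The Construction

Take a system as in Theorem 2.2 with $n$ variables, all of which occur, and $L$ equations. By repeating all equations we may assume that $L\ge n^2$ and that $L$ exceeds any given constant.

**Junctions.** For every equation, with right-hand side $b$, create one vertex, called a *junction*, for each combination of

- an ordering $(x_1,x_2,x_3)$ of its variables,
- directions $(d_1,d_2,d_3)\in\{(\mathrm{in},\mathrm{in},\mathrm{out}),(\mathrm{out},\mathrm{out},\mathrm{in})\}$, and
- signs $(s_1,s_2,s_3)\in\{0,1\}^3$ with $s_1+s_2+s_3\equiv b+1 \pmod 2$.

This junction has three *slots*, of *types* $(x_i,d_i,s_i)$. There are $m=48L$ junctions. A variable $x$ that occurs in $o_x$ equations has $12o_x$ slots of each of its four types.

**Rings.** The *ring* of $x$ has $N_x=24o_x$ *switches*, indexed modulo $N_x$. Switch $i$ consists of vertices $u_i,w_i,v_i$, a chain of length 3 between $u_i$ and $w_i$, and a chain of length 1 between $w_i$ and $v_i$. Consecutive switches are joined by the *ring arc* $(u_i,u_{i+1})$. The vertex $v_i$ carries an *in-port* of type $(x,\mathrm{in},i\bmod2)$ and an *out-port* of type $(x,\mathrm{out},(i+1)\bmod 2)$. In total there are $3m/2$ switches.

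**Wiring.** Each type has equally many ports and slots. Independently for each type, choose a uniformly random bijection between them. An in-port becomes an arc from the junction of its slot to $v_i$. An out-port becomes an arc from $v_i$ to the junction of its slot.

**Hubs.** Add two vertices $h$ and $h'$. Join $h$ to every $w_i$ by a *spoke*, a single edge of cost 4 in both directions. Join $h'$ to every junction by a *leg*, a chain of length 3. Join $h$ to $h'$ by the *bridge*, a chain of length 2.

We complete the construction in two ways.

| Digraph | Ring arc | In-port | Out-port | Reverses of these arcs |
|---|---|---|---|---|
| $D_1$ | $4+\delta$ | $4+\delta$ | $2\delta$ | absent |
| $D_3$ | $4$ | $2$ | $2$ | present, at three times the cost |

Let $G_1$ and $G_3$ be the metric closures. Both have polynomial size. The next two lemmas hold for every wiring.

**Lemma 3.1.** *The instance $G_3$ is 3-symmetric. In $G_1$, for every root, each cheapest spanning arborescence with that root has at most one one-way edge. For the root $h$ it has none.*

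**Lemma 3.2.** *For a yes-instance, $c^*(G_1)$ and $c^*(G_3)$ are at most $15.001\,m$.*

### 3.2 From Tours to Patterns

The walk in Lemma 3.2 pays about 8 per switch and 3 per junction. To bound what other walks pay in addition, we record only parities.

A *pattern* $\pi$ assigns a bit to every ring arc and every port. The set of patterns does not depend on the wiring. The *state* of switch $i$ is $(p,q;p',q')$. Here $p$ and $q$ are the bits of the ring arcs entering and leaving $u_i$, and $p'$ and $q'$ are the bits of its in-port and out-port. The *excess* of a state is given by the following table.

| $(p,q)\ \backslash\ (p',q')$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $(0,0)$ | 8 | 5 | 5 | 4 |
| $(1,0)$ | 3 | 4 | 0 | 7 |
| $(0,1)$ | 3 | 0 | 4 | 7 |
| $(1,1)$ | 4 | 9 | 9 | 8 |

A switch is *good* if its excess is 0, and *bad* otherwise. Let $E(\pi)$ be the total excess, and let $U(\pi)$ be the number of junctions whose three port bits have an even sum. A pattern is *reduced* if no switch has excess 3.

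**Lemma 3.3.** *For every wiring and $j\in\{1,3\}$, there is a reduced pattern $\pi$ with*
$$c^*(G_j)\ \ge\ (15-8\delta)\,m+E(\pi)+3U(\pi).$$

### 3.3 Counting Patterns

It remains to show that, for a no-instance, $E+3U$ is large for all reduced patterns at once. We set $t=2/5$ and estimate the expectation of $\sum_\pi t^{E(\pi)+3U(\pi)}$.

For a fixed pattern, one would expect about half of the junctions to be even. This can fail if the port bits are unbalanced, for example if they all equal 1. Such an imbalance requires many bad switches. To account for it, let $\rho_x$ be the fraction of bad switches in the ring of $x$, and define
$$B(\pi)=0.6\sum_x N_x\min\{1,2\rho_x\}^3 .$$

**Lemma 3.4.** *For a no-instance and every pattern $\pi$, the expectation over the wiring satisfies*
$$\mathbb E\big[t^{3U(\pi)}\big]\le(3m+1)^{4n}\cdot0.532^m\cdot e^{8\varepsilon m+B(\pi)} .$$

Patterns with many bad switches have so little total weight that the term $B$ hardly affects the sum.

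**Lemma 3.5.** *The sum of $t^{E(\pi)}e^{B(\pi)}$ over all reduced patterns is at most $6^n e^{0.099m}$.*

We now combine the lemmas for a no-instance. By Markov's inequality, the probability that some reduced pattern has $E+3U\le0.58m$ is at most
$$t^{-0.58m}\cdot 6^n(3m+1)^{4n}\cdot0.532^m\cdot e^{(0.099+8\varepsilon)m}.$$
We have $0.58\ln(5/2)<0.5315$, $\ln0.532<-0.6311$ and $8\varepsilon<0.0001$. Since $n\le\sqrt m$, the probability is at most $e^{-0.0005m+o(m)}$.

By Lemma 3.3, both optima are therefore at least $15.579m$ with probability $1-o(1)$. For a yes-instance, a $27/26$-approximate tour costs at most $\frac{27}{26}\cdot15.001m<15.578m$. Such an approximation thus decides the problem of Theorem 2.2 with bounded error. Together with Lemma 3.1, this proves our main result.

**Theorem 3.6.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, metric ATSP has no polynomial time $27/26$-approximation, deterministic or randomized, on either of the following classes:*

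1. *instances in which, for every root, each cheapest spanning arborescence has at most one one-way edge, and for some root has none;*
2. *3-symmetric instances.*

On the first class, $k_\beta\le1$ for all $\beta\geq1$. On the second, $z_\beta=0$ for all $\beta\ge3$. For a bounded parameter, a kernel has a bounded number of vertices and can be solved exactly in polynomial time. This yields the following.

**Corollary 3.7.** *Let $\kappa$ be the parameter $k_\beta$ for some $\beta\ge1$, or $z_\beta$ for some $\beta\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, metric ATSP has no $27/26$-approximation whose runtime is polynomial for each fixed value of $\kappa$, and no $\frac1{26}$-additive kernelization for $\kappa$.*

## 4 Limits of Generalized Tree Doubling

We recall the algorithm of [1, Section 4]. Deleting the one-way edges from an MSA $A$ leaves trees $T_1,\dots,T_{k+1}$. The meta-graph $M$ has one vertex per tree, and its cost $c_M(T_i,T_j)$ is that of a cheapest edge from $T_i$ to $T_j$. An optimal tour of $M$ determines an entry and an exit vertex in each $T_i$. The algorithm doubles all edges of $T_i$ outside the path $P_i$ between these vertices, follows an Eulerian trail from entry to exit, and takes shortcuts. The relaxed version deletes only the $\beta$-one-way edges.

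### 4.1 The Conjectured Ratio

For few components, the meta-tour can be paid for by the deleted edges, one edge of an optimal tour, and the savings on the paths $P_i$.

**Proposition 4.1.** *If $A$ is cheapest over all roots and $k\le2$, generalized tree doubling returns a 2-approximation.*

With more components, the meta-tour may have to cross a large component repeatedly. An optimal tour can collect new vertices on each crossing, while the algorithm collects them all on one.

Fix $k\ge3$, let $d=2(k-1)$, and let $N$ be large. Take the metric closure of the following digraph.

- A *spine* $s_0,\dots,s_{2N}$ has edges of cost 1 in both directions.
- For $1\le i\le N$, a *leaf* $y_i$ is joined to $s_{2i-1}$ at cost $d$ in both directions.
- Whenever both leaves exist, there is an arc $(y_i,y_{i+k-1})$ of cost $d+1/N$.
- For $1\le j\le k$, a *terminal* $a_j$ has arcs $(s_{2N},a_j)$ of cost 1 and $(a_j,s_0)$ of cost 2.

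Consider the tree formed by the spine, the edges between leaves and spine, and the edges $\{s_{2N},a_j\}$. Weight every pair of vertices by its cheaper direction. A pair outside the tree weighs more than 1, and more than $d$ if it contains a leaf. It is thus heavier than every edge on its tree path, so the tree is the unique minimum spanning tree.

Orienting this tree away from $s_0$ uses a cheapest direction of each edge. Hence every MSA is an orientation of it with this property. Its one-way edges are exactly the $k$ edges $(s_{2N},a_j)$. The components are the $k$ terminals and one large tree.

Give $s_i$ position $i$ and $y_i$ position $2i-1$. No arc between these vertices advances the position by more than its cost, so distinct terminals have distance at least $2N$. The meta-tour contains $k-1$ edges between terminals. It enters the large tree at $s_0$ and leaves it at $s_{2N}$.

The Eulerian trail contains each of $s_0,y_1,s_2,\dots,y_N,s_{2N}$ exactly once and in this order. Consecutive vertices of this sequence have distance at least $d+1$. For any choice of shortcuts, the algorithm therefore pays at least
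$$2N(k-1)+2N(d+1)=2N(3k-2).$$

A better tour travels $k$ times from $s_0$ to $s_{2N}$ and returns through a new terminal each time. One trip follows the spine. Each other trip collects the leaves of one residue class modulo $k-1$. This costs at most $k(2N+2d+4)$. Letting $N$ grow gives the following.

**Theorem 4.2.** *For every $k\ge3$, the worst-case ratio of generalized tree doubling on instances with parameter $k$ is at least $3-2/k>2$. This holds for every choice of the MSA, the optimal meta-tour, the Eulerian trail and the shortcuts.*

### 4.2 Tours That Respect the Components

One might try to lower the ratio by computing better paths inside the components, or by choosing their order and end vertices differently. Call a tour *component-respecting* if it visits the vertices of each component consecutively. The next example shows that no such refinement improves the worst case.

Fix $\beta\ge1$ and a large integer $r$. Create layers $V_i=\{h_i\}\cup Y_i$ with $|Y_i|=r$ for $0\le i<r$, and take the metric closure of the following arcs.

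- Every vertex of $V_i$ has an arc to every vertex of $V_{(i+1)\bmod r}$. The arcs $(h_i,h_{i+1})$ for $i\le r-2$ and $(h_{r-1},y)$ for $y\in Y_0$ cost 1. The others cost $1+2/r$.
- For $i\ge1$ and $y\in Y_i$, the arc $(h_i,y)$ costs $1+1/r$ and the arc $(y,h_i)$ costs $\beta(1+1/r)$.

Every vertex other than $h_0$ has a unique cheapest entering edge, of cost at most $1+1/r$. These edges form an arborescence. Entering $h_0$ costs at least $1+2/r$, so this arborescence is the unique MSA.

An edge from $V_i$ to $V_j$ costs at least $(j-i)\bmod r$. The edges of cost 1 are therefore $\beta$-one-way, while the edges $(h_i,y)$ inside a layer are not. The components are $V_1,\dots,V_{r-1}$ and the $r+1$ single vertices of $V_0$.

Consider a component-respecting tour. In each $V_i$ with $i\ge1$, it uses at least $r-2$ edges between vertices of $Y_i$. Each of them costs at least $\min\{1+\beta,r\}=1+\beta$.

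Moreover, the vertices of $V_0$ cut the tour into $r+1$ segments. A segment that is a single edge within $V_0$ costs at least $r$. In any other segment, the edges between different layers cost at least $r$ in total, since their layer differences sum to a positive multiple of $r$. The tour thus costs at least
$$(1+\beta)(r-1)(r-2)+r(r+1).$$

In contrast, going around the layers $r+1$ times and always picking a new vertex costs at most $r(r+1)(1+2/r)$. The quotient tends to $2+\beta$, which matches the upper bound of [1, Theorem 5.2].

**Theorem 4.3.** *For all $\beta\ge1$ and $\eta>0$, there is an instance with a unique MSA in which every tour that respects the components left by deleting its $\beta$-one-way edges costs at least $2+\beta-\eta$ times the optimum. In particular, over all parameter values, generalized tree doubling has worst-case ratio exactly 3, and its relaxed version exactly $2+\beta$.*

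## A Omitted Proofs

### Proof of Lemma 2.3

Let $P(g)$ be the average of $(-1)^bg(x_1)g(x_2)g(x_3)$ over the equations. If $g$ takes values in $\{-1,1\}$, it encodes an assignment, and $P(g)$ is the satisfied fraction minus the violated fraction. Hence $P(g)\le2\varepsilon$. Since $P$ is multilinear and $P(-g)=-P(g)$, we get $|P(g)|\le2\varepsilon$ for all $g$ with values in $[-1,1]$.

Choose $\sigma\in\{-1,1\}^3$ uniformly and put $g_\sigma=(\sigma_1g_1+\sigma_2g_2+\sigma_3g_3)/3$. In the expansion of $\mathbb E[\sigma_1\sigma_2\sigma_3P(g_\sigma)]$, only the terms that use each $g_i$ once survive. This expectation is therefore $6/27$ times the average in the lemma. That average has absolute value at most $\frac{27}{6}\cdot2\varepsilon=9\varepsilon$. ∎

### Proof of Lemma 3.1

Every arc of $D_3$ has a reverse of at most three times its cost. Reversing shortest paths shows that $G_3$ is 3-symmetric.

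In $G_1$, all costs are positive multiples of $\delta$, and only chain edges cost exactly $\delta$. An edge that enters the vertex set of a switch from outside costs at least 4, with equality only for its spoke $(h,w_i)$. Neither chain edges nor the edges $(h,w_i)$ are one-way.

Fix a root, and let $S$ be the number of switches that do not contain it. An arborescence enters each of these switches. Mark one entering edge for each. Counting 4 for every marked edge and $\delta$ for every other edge gives the lower bound
$$\Lambda=4S+\delta\,(|V[G_1]|-1-S).$$
Each one-way edge adds at least $\delta$ to this bound.

The chains and spokes form a spanning tree. If the root lies in no switch, orienting this tree gives an arborescence of cost $\Lambda$. Otherwise, replace the spoke of the switch containing the root by its out-port. This gives an arborescence of cost $\Lambda+\delta$. A cheapest arborescence thus has no one-way edge in the first case and at most one in the second. ∎

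### Proof of Lemma 3.2

Fix an assignment that violates a fraction of at most $\varepsilon$ of the equations, and identify each variable with its value. In the ring of $x$, take the following path for each $i$ with $x+i$ odd. It enters $v_i$ by the in-port, follows the chains to $u_i$, takes the ring arc to $u_{i+1}$, follows the chains to $v_{i+1}$, and leaves by the out-port. These $3m/4$ paths cover all switches, and each costs at most $16+4\delta$ in both digraphs.

A port of type $(x,d,s)$ is used exactly if $x+s$ is odd. The number of used ports at a junction is therefore congruent to $x_1+x_2+x_3+b+1$. It is odd exactly if the equation is satisfied.

The three ports of a junction do not all have the same direction. Its imbalance is thus $\pm1$ for a satisfied equation, and $0$ or $\pm2$ for a violated one. Balance it by one pass over its leg in the first case and by two passes in the second. Finally, pass the bridge once in each direction.

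All vertices other than $h'$ are now balanced, so $h'$ is balanced too. Every vertex is connected to $h'$. We obtain a spanning walk of cost at most
$$(12+3\delta)m+(3+3\varepsilon)m+4\le15.001m$$
for sufficiently large $m$. ∎

### Proof of Lemma 3.3

For a spanning walk $W$ in $D_3$, let $c'(W)$ be its cost without the bridge. It suffices to bound $c'$. This is clear for $G_3$.

For $G_1$, let $W$ be a spanning walk in $D_1$ with $I$ passes over in-ports and $O$ passes over out-ports. It is also a walk in $D_3$. The vertex set formed by $h'$, the legs and the junctions is entered as often as it is left, so the net flow on the bridge has absolute value $|I-O|$. By Lemma 2.1, the cost of $W$ in $D_1$ is at least
$$c'(W)+2(I-O)+2|I-O|\ge c'(W).$$

Now let $W$ be any spanning walk in $D_3$. For each ring arc and port, let $\pi$ record the parity of the number of passes, counting both directions. In applying Lemma 2.1 we omit the term $-2\delta$. Apart from the bridge there are $4m$ chains, so the total error is at most $8\delta m$.

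Every vertex has even degree in $W$. A leg is therefore even exactly if the port bits of its junction have an even sum. The legs contribute at least $3m+3U(\pi)$.

Charge to each switch the cost on its chains, its spoke and its ports, and half the cost on its two ring arcs. Call these ports and ring arcs its four *outer arcs*. A pass over an outer arc is charged 2 in the forward direction and 6 in reverse. In state $(p,q;p',q')$, parity gives the following lower bounds:

- the outer arcs contribute $2(p+q+p'+q')$;
- the chain at $u_i$ contributes 3 if $p\ne q$, and 6 otherwise;
- the chain at $v_i$ contributes 1 if $p'\ne q'$, and 2 otherwise;
- the spoke contributes 4 if $p+q+p'+q'$ is odd.

These add up to 8 plus the tabulated excess in all but three states. In those three they add up to 8, and we find the missing amount as follows.

*States $(1,0;1,0)$ and $(0,1;0,1)$.* If there are at least four passes over outer arcs, or if one pass is in reverse, the charge grows by at least 4. Otherwise there are exactly two passes, and either both enter the switch or both leave it. The spoke must then be passed at least twice, which adds 8.

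*State $(0,0;0,0)$.* The spoke and each outer arc are passed an even number of times. If the spoke is used, or if there are at least four passes over outer arcs, the charge grows by at least 8. Otherwise the walk enters and leaves the switch over the same outer arc, which adds $2+6=8$.

Summing over the $3m/2$ switches and the legs gives
$$c'(W)\ge(15-8\delta)m+E(\pi)+3U(\pi).$$

Finally, a switch of excess 3 becomes good when one of its port bits is changed. This affects no other switch, lowers $E$ by 3, and raises $U$ by at most 1. Repeating this step yields a reduced pattern without increasing $E+3U$. ∎

### Proof of Lemma 3.4

Fix $\pi$. Suppose that a type has $K$ ports, of which $j$ carry the bit 1. The wiring gives the slots of this type a uniformly random word with exactly $j$ ones. This is the distribution of $K$ independent bits of mean $j/K$, conditioned on their sum being $j$. The condition has probability at least $1/(K+1)$, because $j$ is a most likely value of the sum.

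There are $4n$ types, and $K\le3m$. At the expense of a factor $(3m+1)^{4n}$, we may therefore assume that all slot bits are independent.

Let $g_{d,s}(x)$ be the mean of $(-1)^{\text{bit}}$ over the ports of type $(x,d,s)$. For a junction $J$, put $\Pi_J=\prod_{i=1}^3g_{d_i,s_i}(x_i)$. Its bits have an even sum with probability $(1+\Pi_J)/2$. Since $t^3=0.064$ and $0.468/0.532<0.88$, independence gives
$$\mathbb E\big[t^{3U}\big]=\prod_J(0.532-0.468\,\Pi_J)\le0.532^m\exp\Big(0.88\,\Big|\sum_J\Pi_J\Big|\Big).\tag{1}$$

Write $g_{d,s}=a_d+(-1)^sa'_d$, where $a_d=(g_{d,0}+g_{d,1})/2$ and $a'_d=(g_{d,0}-g_{d,1})/2$. Both functions take values in $[-1,1]$. Expand $\Pi_J$ and sum over the four sign vectors belonging to one equation, ordering and direction vector. Terms involving one or two signs cancel, and $(-1)^{s_1+s_2+s_3}=-(-1)^b$. Hence
$$\sum_J\Pi_J=\sum_J\prod_{i=1}^3a_{d_i}(x_i)-\sum_J(-1)^b\prod_{i=1}^3a'_{d_i}(x_i).\tag{2}$$
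By Lemma 2.3, applied to each of the two direction vectors, the last sum has absolute value at most $9\varepsilon m$.

For the other sum, note that $a_{\mathrm{in}}(x)$ is the mean of $(-1)^{p'}$ over all switches in the ring of $x$. A good switch satisfies $(-1)^{p'}=p-q$. At a bad switch, the two sides differ by at most 2. The values $p-q$ sum to zero around the ring, so
$$|a_{\mathrm{in}}(x)|\le\min\{1,2\rho_x\}.$$
The same bound holds for $a_{\mathrm{out}}(x)$, since good switches satisfy $(-1)^{q'}=q-p$.

The product of three non-negative numbers is at most the mean of their cubes, and $x$ has $2N_x$ slots. The first sum on the right of (2) thus has absolute value at most $\frac23\sum_xN_x\min\{1,2\rho_x\}^3$. Substituting both estimates into (1) proves the lemma, because $0.88\cdot9<8$ and $0.88\cdot\frac23<0.6$. ∎

### Proof of Lemma 3.5

The sum factors over the $n$ rings, which have $3m/2$ switches in total. It suffices to show, for one ring with $N$ switches, that
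$$\sum_\pi t^{E(\pi)}\exp\big(0.6N\min\{1,2\rho\}^3\big)\le6e^{0.066N}.\tag{3}$$
Here $\pi$ ranges over the reduced patterns of the ring, and $\rho$ is the fraction of bad switches in $\pi$.

Give every bad switch an additional weight $\mu\ge1$. The table of excesses, without its two entries 3, shows that $\sum_\pi t^{E(\pi)}\mu^{\rho N}=\operatorname{tr}(Q_\mu^N)$, where
$$Q_\mu=\begin{pmatrix}\mu(t^4+2t^5+t^8)&1+\mu(t^4+t^7)\\[2pt]1+\mu(t^4+t^7)&\mu(t^4+t^8+2t^9)\end{pmatrix}$$
has rows indexed by $p$ and columns by $q$.

This matrix is symmetric and non-negative. Its spectral radius is
$$\mu(t^4+t^5+t^8+t^9)+\sqrt{\big(1+\mu(t^4+t^7)\big)^2+\mu^2(t^5-t^9)^2}.$$
For $t=2/5$ we have $2t^4+t^5+t^7+t^8+t^9<0.064$ and $t^5-t^9<0.01$. Using $\sqrt{u^2+v^2}\le u+v^2/2$ for $u\ge1$, the spectral radius is at most
$$\lambda_\mu=1+0.064\mu+0.00005\mu^2 .$$
Consequently, $\sum_\pi t^{E(\pi)}\mu^{\rho N}\le2\lambda_\mu^N$.

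Define
$$F_\mu(\rho)=\ln\lambda_\mu-\rho\ln\mu+0.6\min\{1,2\rho\}^3 .$$
The patterns with $\rho$ in a given interval contribute at most $2\exp(N\max F_\mu)$ to (3), where the maximum is taken over that interval. The function $F_\mu$ is convex on $[0,\frac12]$ and non-increasing on $[\frac12,1]$. It therefore suffices to check the following values.

| Interval | $\mu$ | Upper bound on $\ln\lambda_\mu$ | Values to check |
|---|---|---|---|
| $[0,\,0.09]$ | 1 | $0.0621$ | $F_1(0)<F_1(0.09)<0.0657$ |
| $[0.09,\,0.3]$ | 2 | $0.121$ | $F_2(0.09)<0.063$ and $F_2(0.3)<0.043$ |
| $[0.3,\,1]$ | 10 | $0.5$ | $F_{10}(0.3)<0$ and $F_{10}(0.5)<0$ |

Each of the three intervals contributes at most $2e^{0.066N}$, which proves (3). ∎

### Proof of Proposition 4.1

For $k=0$ the algorithm is ordinary tree doubling, so let $k\in\{1,2\}$. Let $\omega$ be the total cost of the one-way edges of $A$. Let $\tau$ be an optimal tour and $\mu$ its largest edge cost. Deleting an edge of cost $\mu$ from $\tau$ leaves a spanning arborescence, so
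$$\sum_i c(T_i)+\omega+\mu\le c^*(G).$$

Let $\ell_i$ be the total cost in $A$ of the edges of $P_i$. Since $T_i$ has no one-way edge, the distance from its entry to its exit is at most $\ell_i$, and its Eulerian trail costs at most $2c(T_i)-\ell_i$. The algorithm thus pays at most $2\sum_ic(T_i)-\sum_i\ell_i+c^*(M)$. It suffices to prove
$$c^*(M)\le\omega+2\mu+\sum_i\ell_i.\tag{4}$$

Contracting the trees turns $A$ into an arborescence of $M$ of cost at most $\omega$. Let $X$ be its root. For $k=1$, the tour $\tau$ contains an edge into $X$, which gives $c^*(M)\le\omega+\mu$. For $k=2$, call the other trees $Y$ and $Z$. There are two cases.

- *The arborescence is the path $X\to Y\to Z$.* If $\tau$ has an edge from $Z$ to $X$, then $c^*(M)\le\omega+\mu$. Otherwise $\tau$ has edges from $Z$ to $Y$ and from $Y$ to $X$, and we put $C=Y$.
- *The arborescence consists of $X\to Y$ and $X\to Z$.* By symmetry, assume that $\tau$ has an edge from $Z$ to $X$. If it also has one from $Y$ to $Z$, then $c^*(M)\le\omega+2\mu$. Otherwise it has one from $Y$ to $X$, and we put $C=X$.

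In the remaining situations, the four edges of $M$ incident to $C$ cost at most $\omega+2\mu$ in total. Write the meta-tour chosen by the algorithm as $(R,C,S)$. The triangle inequality in $G$, applied through the entry and exit of $C$, gives
$$c_M(R,S)\le c_M(R,C)+\ell_C+c_M(C,S).$$
The opposite meta-tour $(S,C,R)$ therefore costs at most $\omega+2\mu+\ell_C$, which proves (4). ∎
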